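# On the strength of potentials that loopy belief propagation can tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heskes (2004) assigned a strength $\omega$ to each potential of a discrete graphical model and showed that, for pairwise potentials, loopy belief propagation has a unique fixed point if the strengths at every node sum to at most 1. For potentials on $n$ nodes, his general condition loses a factor of order $n$. We show that this loss is unnecessary. For positive potentials of any order on any finite state spaces, a total strength of at most 2 per node implies uniqueness, and no constant above 4 does. For binary models with spin-flip symmetry we reach the optimal constant 4, up to a correction quadratic in the strengths. Convergence of undamped parallel updates has a different threshold. A total strength below $1/30$ guarantees it, but for every $c>1$ we construct models of total strength below $c$ that have a unique fixed point and nevertheless oscillate.

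## 1 Introduction

The fixed points of loopy belief propagation are the stationary points of the Bethe free energy (Yedidia, Freeman & Weiss 2001). Heskes (2004) used this correspondence to give a condition for uniqueness on arbitrary factor graphs, in which each potential enters through a single number, its strength. He asked whether the underlying bound on correlations could be improved for potentials on more than two nodes, and how uniqueness relates to convergence.

Later work replaced his condition by spectral ones. Mooij & Kappen (2007) prove convergence, and Watanabe & Fukumizu (2011) prove uniqueness, when a matrix of worst-case influences between pairs of nodes has spectral radius below 1. For pairwise potentials this settles how much strength can be tolerated at a given degree, and the answer is the same for uniqueness and for convergence. For a potential on $n$ nodes, however, all three conditions add up $n-1$ separate influences. On regular graphs the strength that they are guaranteed to accept therefore decays as $1/n$.

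In this article we study how far a condition in terms of Heskes's strength can go. The dependence on $n$ can be removed entirely, and once it is removed, the thresholds for uniqueness and convergence separate.

## 2 Outline

Table 1 lists the results. Sums run over the potentials $\alpha$ that contain a node, and each condition must hold at every node. The number $C$ is an absolute constant.

| Property | Models | Sufficient | False if the right side exceeds |
|---|---|---|---|
| Unique fixed point | all | $\sum_\alpha\omega_\alpha\le 2$ | 4 |
| Unique fixed point | binary, flip-symmetric | $\sum_\alpha(\omega_\alpha+C\omega_\alpha^2)<4$ | 4 |
| Convergence of undamped parallel updates | all | $\sum_\alpha\omega_\alpha<1/30$ | 1 |

Table 1: Results for positive potentials of arbitrary order.

Section 3 fixes notation. The main estimate, in Section 4, shows that the strength controls all correlations within a belief at once. We take two copies of the belief and condition on the pair of states that they show at each node. The messages then cancel, leaving a flip-symmetric distribution on a cube, where the strength bounds the discrete Laplacian of the log-density.

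An upper bound on variances gives uniqueness (Section 5). Together with a lower bound it gives convergence (Section 6). The second copy costs a factor 2, which Section 7 recovers for models that are flip-symmetric to begin with. Section 8 gives the examples behind the last column of the table and compares our conditions with earlier ones.

## 3 Loopy belief propagation and the strength of a potential

### 3.1 Messages and beliefs

We consider distributions $P(X)\propto\prod_\alpha\Psi_\alpha(X_\alpha)$ on finitely many nodes $\beta$, each with finitely many states. Throughout, the potentials are strictly positive, and $\psi_\alpha=\log\Psi_\alpha$. The *order* of a potential is its number of nodes. The *degree* $n_\beta\ge1$ is the number of potentials that contain $\beta$.

Let $h_{\alpha\beta}(x_\beta)$ be the log-message from $\beta$ to $\alpha$, and $g_{\alpha\beta}(x_\beta)$ the log-message from $\alpha$ to $\beta$. Log-messages, and equations between them, are taken modulo additive constants. A *belief* of $\alpha$ is any distribution of the form

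$$Q_\alpha(X_\alpha)=\frac{1}{Z_\alpha(h)}\,\Psi_\alpha(X_\alpha)\exp\sum_{\beta\subset\alpha}h_{\alpha\beta}(x_\beta). \tag{1}$$

One step of undamped parallel belief propagation computes, for all $\beta\subset\alpha$,

$$h_{\alpha\beta}=\sum_{\alpha'\supset\beta,\ \alpha'\ne\alpha}g_{\alpha'\beta},\qquad g^{\rm new}_{\alpha\beta}(x_\beta)=\log Q_\alpha(x_\beta)-h_{\alpha\beta}(x_\beta). \tag{2}$$

The new messages lie in a bounded set, so a fixed point exists by Brouwer's theorem. At a fixed point all potentials containing $\beta$ have the same marginal $Q_\beta$, and

$$\sum_{\alpha\supset\beta}g_{\alpha\beta}=\log Q_\beta,\qquad \sum_{\alpha\supset\beta}h_{\alpha\beta}=(n_\beta-1)\log Q_\beta. \tag{3}$$

We drop the index $\alpha$ when discussing a single potential.

### 3.2 Strength

The strength of $\Psi$, or of $\psi$, is (Heskes 2004, equation 21)

$$\omega=\max_{X,\hat X}W(X;\hat X),\qquad W(X;\hat X)=\psi(X)-\psi(\hat X)-\sum_\beta\big[\psi(\hat X_{\setminus\beta},x_\beta)-\psi(\hat X)\big]. \tag{4}$$

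It is the largest amount by which the effect of a joint change exceeds the sum of the effects of the separate changes. Strength is non-negative and subadditive in $\psi$. It does not increase when nodes are restricted to subsets of their states. It is unaffected by single-node terms, so arbitrary local evidence costs nothing. For two spins $x,x'\in\{-1,1\}$, the potential $\exp(Jxx')$ has strength $4|J|$.

With $\sigma_\alpha=1-e^{-\omega_\alpha}$, Theorem 8.1 of Heskes (2004) gives uniqueness whenever some allocation matrix $A$ satisfies

$$\text{1. } A_{\alpha\beta}\ge0,\qquad \text{2. } (1-\sigma_\alpha)\max_{\beta\subset\alpha}A_{\alpha\beta}+\sigma_\alpha\sum_{\beta\subset\alpha}A_{\alpha\beta}\le1,\qquad \text{3. } \sum_{\alpha\supset\beta}A_{\alpha\beta}\ge n_\beta-1. \tag{5}$$

The order enters through the sum in condition 2.

### 3.3 Local free energies

Let $q=(q_\beta)_{\beta\subset\alpha}$ be a collection of strictly positive single-node distributions, and write $\langle h,q\rangle=\sum_\beta\sum_{x_\beta}h_\beta(x_\beta)q_\beta(x_\beta)$. Define

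$$F(q)=\max_h\big[\langle h,q\rangle-\log Z(h)\big].$$

We use the following standard facts about exponential families (Wainwright & Jordan 2008, Chapter 3). The map from $h$ to the node marginals $q$ of (1) is a diffeomorphism onto the set of all such collections. Its inverse is $\nabla F$. The Hessian $\nabla^2F(q)$ is the inverse of the quadratic form $f\mapsto\operatorname{Var}_Q\sum_\beta f_\beta(x_\beta)$.

For a constant potential this construction gives $F_0(q)=\sum_\beta\sum_{x_\beta}q_\beta\log q_\beta$, whose Hessian is the inverse of $f\mapsto\sum_\beta\operatorname{Var}_{q_\beta}f_\beta$. Comparing $F$ with $F_0$ thus amounts to comparing the variance of a sum with the sum of the variances.

## 4 Bounding all correlations at once

### 4.1 Even functions on the cube

Define

$$\Lambda(\omega)=\frac\omega2+\sqrt{1+\frac{\omega^2}4},\qquad\text{so that}\qquad \Lambda-\frac1\Lambda=\omega\quad\text{and}\quad\frac1\Lambda\ge1-\frac\omega2. \tag{6}$$

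In this subsection $\phi$ is a function on $\{-1,1\}^k$ of strength at most $\Omega$, with $\phi(-s)=\phi(s)$, and $\nu\propto e^\phi$ is the associated distribution. Let $s^i$ be $s$ with spin $i$ flipped, and put

$$a_i(s)=\tfrac12s_i\big[\phi(s)-\phi(s^i)\big],\qquad t_i=\tanh a_i.$$

Neither quantity depends on $s_i$, and $t_i$ is the conditional mean of $s_i$ under $\nu$ given the other spins. Taking $\hat X=s$ and $X=-s$ in (4) yields

$$\sum_i\big[\phi(s)-\phi(s^i)\big]=2\sum_is_ia_i(s)\le\Omega. \tag{7}$$

Fix a vector $v$ of Euclidean length $|v|=1$. Write $L=v\cdot s$, $L_i=L-v_is_i$ and $\lambda=E_\nu L^2$. Then

$$\lambda-1=\sum_iv_iE_\nu[s_iL_i]=\sum_iv_iE_\nu[t_iL_i]. \tag{8}$$

**Lemma 4.1** *We have $\lambda\le\Lambda(\Omega/2)$.*

**Proof** Multiply (7) by $L^2$ and take expectations. Averaging the $i$th term over $s_i$ first gives

$$\frac{\Omega\lambda}2\ge\sum_iE_\nu\Big[a_i\big(t_i(L_i^2+v_i^2)+2v_iL_i\big)\Big].$$

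For all real $a,u,w$ and $t=\tanh a$, we claim that

$$a\big(t(u^2+w^2)+2uw\big)\ge t^2u^2+2tuw.$$

The difference is the quadratic form $t(a-t)u^2+2(a-t)uw+atw^2$. Its diagonal coefficients are non-negative. Its determinant is

$$(a-t)\big(t-a(1-t^2)\big)=(a-t)\,\frac{\sinh2a-2a}{2\cosh^2a},$$

which is non-negative because both factors have the sign of $a$. This proves the claim.

By (8) and the Cauchy–Schwarz inequality, $\sum_iE_\nu[t_i^2L_i^2]\ge(\lambda-1)^2$. The claim therefore gives

$$\frac{\Omega\lambda}2\ge(\lambda-1)^2+2(\lambda-1)=\lambda^2-1,$$

that is, $\lambda-1/\lambda\le\Omega/2$. ∎

For the lower bound, let $E_0$ denote the uniform average on the cube. We use Khintchine's inequality with Szarek's (1976) constant: $E_0|b\cdot s|\ge|b|/\sqrt2$ for every real vector $b$.

**Lemma 4.2** *We have $\lambda\ge1-(1+\sqrt3)\,\Omega e^\Omega$.*

**Proof** Normalize $\phi$ so that $E_0\phi=0$. Put $B(s)=\Omega+\phi(s)-a(s)\cdot s$, which satisfies $E_0B=\Omega$. Definition (4) says that $\phi(x)\le B(s)+a(s)\cdot x$ for all $x$ and $s$. Applying this to $x$ and to $-x$ gives

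$$\phi(x)+|a(s)\cdot x|\le B(s). \tag{9}$$

Averaging (9) over $s$ shows that $\phi\le\Omega$. Since $E_0e^\phi\ge1$, the density of $\nu$ with respect to the uniform distribution is at most $e^\Omega$. Averaging (9) over $x$ shows that $|a(s)|\le\sqrt2B(s)$.

Let $M=E_0[\,|L|\,|a|\,]$ and $T=-\sum_{i\ne j}v_iv_jE_0[\phi\,s_is_j]$. The multilinear expansion of $a\cdot s$ is that of $\phi$ with each monomial multiplied by its degree. Moreover, $E_0[a_is_j]=E_0[\phi s_is_j]$ for $j\ne i$, and $E_0[a_is_i]=0$. Hence

$$E_0[L^2\phi]=-T,\qquad E_0[L^2\,a\cdot s]=-2T,\qquad E_0[L\,v\cdot a]=-T.$$

The first two identities give $E_0[L^2B]=\Omega+T$, and the third gives $T\le M$. Consequently

$$M^2\le2\big(E_0[|L|B]\big)^2\le2\,E_0B\;E_0[L^2B]\le2\Omega(\Omega+M),$$

so that $M\le(1+\sqrt3)\Omega$. Finally, $|L_i|$ is at most the uniform average of $|L|$ over $s_i$. Thus (8) gives

$$1-\lambda\le e^\Omega\sum_i|v_i|\,E_0[|a_i||L_i|]\le e^\Omega\sum_i|v_i|\,E_0[|a_i||L|]\le e^\Omega M.\qquad∎$$

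### 4.2 General beliefs

**Theorem 4.3** *Let $Q$ be a belief of a potential of strength $\omega$, and let $f(X)=\sum_\beta f_\beta(x_\beta)$. Then*

$$\operatorname{Var}_Qf\le\Lambda(\omega)\sum_\beta\operatorname{Var}_Qf_\beta,$$

*with strict inequality if $\omega>0$ and some $f_\beta$ is not constant. If $\omega\le1/30$, then also*

$$\operatorname{Var}_Qf\ge(1-6\omega)\sum_\beta\operatorname{Var}_Qf_\beta.$$

**Proof** Draw $X$ and $\hat X$ independently from $Q$, and condition on all unordered pairs $\{x_\beta,\hat x_\beta\}$. Let $I$ be the set of nodes where the two states differ, and call these states $x_\beta^+$ and $x_\beta^-$, in a fixed order. The remaining randomness is a vector $s\in\{-1,1\}^I$ that records which state belongs to $X$. We write $X=X^s$ and $\hat X=X^{-s}$.

The messages contribute the same factor to $Q(X^s)Q(X^{-s})$ for every $s$. The conditional distribution is therefore $\nu\propto e^\phi$, with

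$$\phi(s)=\psi(X^s)+\psi(X^{-s}).$$

This function is even and has strength at most $2\omega$. With $v_\beta=f_\beta(x_\beta^+)-f_\beta(x_\beta^-)$ we have $f(X)-f(\hat X)=v\cdot s$. Taking the outer expectation over the unordered pairs,

$$2\operatorname{Var}_Qf=E\big[E_\nu(v\cdot s)^2\big],\qquad 2\sum_\beta\operatorname{Var}_Qf_\beta=E|v|^2.$$

Both bounds now follow from Lemmas 4.1 and 4.2 with $\Omega=2\omega$, since $2(1+\sqrt3)e^{1/15}<6$.

If $f_\beta$ is not constant, then with positive probability $I=\{\beta\}$ and $v\ne0$. On this event $E_\nu(v\cdot s)^2=|v|^2$, which is strictly less than $\Lambda(\omega)|v|^2$ when $\omega>0$. ∎

Inverting the quadratic forms, as in Section 3.3, gives the version that we will use.

**Corollary 4.4** *We have $\nabla^2F\succeq\Lambda(\omega)^{-1}\nabla^2F_0$, strictly if $\omega>0$. If $\omega\le1/30$, then*

$$(1-\varepsilon)\nabla^2F_0\preceq\nabla^2F\preceq(1+\varepsilon)\nabla^2F_0,\qquad\varepsilon=\tfrac{15}2\,\omega. \tag{10}$$

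## 5 Conditions for uniqueness

We can now replace condition 2 of (5) by one that does not involve the order.

**Theorem 5.1** *For positive potentials of any order, loopy belief propagation has a unique fixed point if some matrix $A$ satisfies conditions 1 and 3 of (5) and*

$$A_{\alpha\beta}^2+\omega_\alpha A_{\alpha\beta}\le1\qquad\text{for all }\beta\subset\alpha. \tag{11}$$

**Proof** Write $\Lambda_\alpha=\Lambda(\omega_\alpha)$. For $A_{\alpha\beta}\ge0$, condition (11) means $A_{\alpha\beta}\le\Lambda_\alpha^{-1}$. The hypothesis is thus equivalent to

$$\sum_{\alpha\supset\beta}\big(1-\Lambda_\alpha^{-1}\big)\le1\qquad\text{for all }\beta. \tag{12}$$

Take two fixed points, with incoming messages $h,h'$ and node beliefs $Q_\beta,Q'_\beta$. Put $J_\beta=\langle\log Q_\beta-\log Q'_\beta,\,Q_\beta-Q'_\beta\rangle$, which is positive unless $Q_\beta=Q'_\beta$. Integrating Corollary 4.4 along the segment between the two collections of marginals gives

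$$\sum_{\beta\subset\alpha}\langle h_{\alpha\beta}-h'_{\alpha\beta},\,Q_\beta-Q'_\beta\rangle\ge\Lambda_\alpha^{-1}\sum_{\beta\subset\alpha}J_\beta.$$

Summing over $\alpha$ and using (3) and (12), we obtain

$$\sum_\beta(n_\beta-1)J_\beta\ \ge\ \sum_\beta\Big(\sum_{\alpha\supset\beta}\Lambda_\alpha^{-1}\Big)J_\beta\ \ge\ \sum_\beta(n_\beta-1)J_\beta.$$

Suppose that some $J_\beta>0$. If $\beta$ belongs to a potential of positive strength, the first inequality is strict. Otherwise $\sum_{\alpha\supset\beta}\Lambda_\alpha^{-1}=n_\beta$, and the second is strict. Both cases are impossible, so the node beliefs agree. They determine $h$ through $\nabla F$, and then $g$ through (2). ∎

**Corollary 5.2** *For positive potentials of any order, the fixed point is unique in each of the following cases.*

*(a) $\sum_{\alpha\supset\beta}\omega_\alpha\le2$ for every node $\beta$.*

*(b) All degrees are at most $d$, where $d\ge2$, and all strengths are at most $\frac1d+\frac1{d-1}$.*

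**Proof** We check (12). In case (a), $1-\Lambda_\alpha^{-1}\le\omega_\alpha/2$ by (6). In case (b), $\omega_\alpha\le\frac d{d-1}-\frac{d-1}d$, so $\Lambda_\alpha\le\frac d{d-1}$ and $1-\Lambda_\alpha^{-1}\le1/d$. ∎

## 6 Conditions for convergence

### 6.1 The response of one potential

Inequality (10) controls infinitesimal changes of the messages, in a norm that varies with the belief. To follow the iteration we need to control finite changes against a fixed reference.

Fix incoming messages $h^*$ for one potential, with marginals $q^*$ and outgoing messages $g^*$. For a collection $u=(u_\beta)$ of single-node functions, define

$$K(u)=\sum_\beta\log E_{q^*_\beta}\exp\big(u_\beta-E_{q^*_\beta}u_\beta\big),\qquad N(u)=K(u)+K(-u).$$

Both functions are convex and non-negative, and they vanish exactly when every $u_\beta$ is constant. For other incoming messages $h$, with corresponding $q$ and $g$, write $\Delta h=h-h^*$, $\Delta g=g-g^*$ and $\Delta y=\log q-\log q^*=\Delta h+\Delta g$.

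**Lemma 6.1** *Let $\eta=30\omega<1$. If $\omega=0$, then $\Delta g=0$. Otherwise*

$$N(\Delta g/\eta)\le N(\Delta y)\qquad\text{and}\qquad N(\Delta g/\eta)\le N\big(\Delta h/(1-\eta)\big).$$

**Proof** Put $U=F-F_0$, so that $\nabla U(q)=h-\log q=-g$. If $\omega=0$, then $U$ is affine by (10), and $\Delta g=0$.

Otherwise, let $D_U(z,q)=U(z)-U(q)-\langle\nabla U(q),z-q\rangle$. Let $D(z,q)=\sum_\beta\mathrm{KL}(z_\beta\|q_\beta)$, which is the same expression for $F_0$. By (10), $|D_U|\le\varepsilon D$, where $\varepsilon=\eta/4$. For every collection $z$ of positive distributions,

$$-\langle\Delta g,z-q^*\rangle=D_U(z,q^*)-D_U(z,q)+D_U(q^*,q).$$

We also have $D(q^*,q)=K(\Delta y)$ and $D(z,q)=D(z,q^*)-\langle\Delta y,z-q^*\rangle+K(\Delta y)$. Bounding the three terms on the right therefore gives, for either sign,

$$\Big\langle\tfrac12\big(\Delta y\pm\Delta g/\varepsilon\big),\,z-q^*\Big\rangle-D(z,q^*)\le K(\Delta y).$$

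By the Gibbs variational principle, the maximum of the left side over $z$ is $K\big(\tfrac12(\Delta y\pm\Delta g/\varepsilon)\big)$. Now

$$\pm\frac{\Delta g}{\eta}=\frac12\cdot\frac{\Delta y\pm\Delta g/\varepsilon}2+\frac14\,(-\Delta y)+\frac14\cdot0,$$

so convexity yields $K(\pm\Delta g/\eta)\le\frac12K(\Delta y)+\frac14K(-\Delta y)$. Adding the two signs proves the first inequality. The second follows from the first and

$$N(\Delta y)\le\eta\,N(\Delta g/\eta)+(1-\eta)\,N\big(\Delta h/(1-\eta)\big).\qquad∎$$

### 6.2 A Lyapunov function

**Theorem 6.2** *For positive potentials of any order, suppose that $\sum_{\alpha\supset\beta}\omega_\alpha<1/30$ for every node $\beta$. Then the undamped parallel updates (2) converge to the unique fixed point from all positive initial messages.*

**Proof** Take the fixed point as the reference for every potential. Then $N=\sum_{\beta\subset\alpha}N_\beta$, where $N_\beta$ depends only on the fixed-point belief of $\beta$ and not on $\alpha$. Potentials of strength zero have $\Delta g=0$ after one step, and we omit them from the sums below. Put $\eta_\alpha=30\omega_\alpha$, $\rho=\max_\beta\sum_{\alpha\supset\beta}\eta_\alpha<1$, and

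$$V=\sum_\beta\sum_{\alpha\supset\beta}\eta_\alpha(1-\eta_\alpha)\,e_{\alpha\beta},\qquad e_{\alpha\beta}=N_\beta(\Delta g_{\alpha\beta}/\eta_\alpha).$$

The weights $\eta_{\alpha'}/(1-\eta_\alpha)$, for $\alpha'\supset\beta$ different from $\alpha$, sum to at most 1. By (2), convexity and $N_\beta(0)=0$,

$$(1-\eta_\alpha)\,N_\beta\Big(\frac{\Delta h_{\alpha\beta}}{1-\eta_\alpha}\Big)\le\sum_{\alpha'\supset\beta,\ \alpha'\ne\alpha}\eta_{\alpha'}e_{\alpha'\beta}.$$

Lemma 6.1, applied to each potential, now gives

$$V^{\rm new}\le\sum_\beta\sum_{\alpha\supset\beta}\eta_\alpha\sum_{\alpha'\supset\beta,\ \alpha'\ne\alpha}\eta_{\alpha'}e_{\alpha'\beta}\le\sum_\beta\sum_{\alpha'\supset\beta}\eta_{\alpha'}(\rho-\eta_{\alpha'})\,e_{\alpha'\beta}\le\rho V.$$

Hence $V\to0$, which forces $\Delta g\to0$. ∎

## 7 The optimal constant for flip-symmetric models

A model is *flip-symmetric* if its nodes take values in $\{-1,1\}$ and $\Psi_\alpha(-X_\alpha)=\Psi_\alpha(X_\alpha)$ for every $\alpha$. This covers zero-field Ising models and all even multi-spin interactions. Constant messages then form the *trivial* fixed point, and (7) applies directly to each $\psi_\alpha$, with $\Omega=\omega_\alpha$ instead of $2\omega_\alpha$.

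In this section we write log-messages as $h_\beta x_\beta$ and $g_\beta x_\beta$, with real $h_\beta$ and $g_\beta$. The mean of $x_\beta$ under the belief is $m_\beta=\tanh y_\beta$, where $y_\beta=h_\beta+g_\beta$.

**Lemma 7.1** *There is an absolute constant $C$ such that every flip-symmetric potential of strength $\omega<1/30$ satisfies, for all incoming messages,*

$$\sum_\beta m_\beta g_\beta\le\frac{\omega+C\omega^2}4\sum_\beta m_\beta y_\beta.$$

**Proof** We use the reference $h^*=0$, for which $q^*$ is uniform and $g^*=0$. If $\omega=0$, then $g=0$ by Lemma 6.1, so assume $\omega>0$. Let $\nu\propto\Psi$, and write the belief as $Q(s)=\nu(s)e^{h\cdot s}/Z$, where now $Z=E_\nu\cosh(h\cdot s)$. Put $Y=\sum_\beta m_\beta y_\beta$.

Suppose first that $Y\ge2$. Let $Q^\beta(s)=Q(s^\beta)$. Marginalizing to node $\beta$ cannot increase relative entropy, so

$$E_Q\big[\psi(s)-\psi(s^\beta)\big]=\mathrm{KL}(Q\|Q^\beta)-2m_\beta h_\beta\ge2m_\beta y_\beta-2m_\beta h_\beta=2m_\beta g_\beta.$$

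By (7), $\sum_\beta m_\beta g_\beta\le\omega/2\le\omega Y/4$, as required.

Now suppose that $Y<2$. Since $1-r\le-\log r$, inequality (7) implies $\sum_\beta[1-\nu(s^\beta)/\nu(s)]\le\omega$. Multiply this by $\nu(s)[\cosh(h\cdot s)-1]\ge0$ and sum over $s$. The result is

$$\sum_\beta E_\nu\big[\cosh(h\cdot s)-\cosh(h\cdot s^\beta)\big]\le\omega(Z-1).$$

Because $\nu$ is even,

$$E_\nu\cosh(h\cdot s^\beta)=Z\,E_Qe^{-2h_\beta s_\beta}=Z\,\frac{\cosh(2g_\beta-y_\beta)}{\cosh y_\beta}=Z\,(\cosh2g_\beta-m_\beta\sinh2g_\beta).$$

Dividing by $Z$ and separating the terms linear in $g$, we obtain

$$2\sum_\beta m_\beta g_\beta\le\omega\Big(1-\frac1Z\Big)+\sum_\beta\big(e^{2|g_\beta|}-1-2|g_\beta|\big). \tag{13}$$

We bound the two terms on the right in turn. By (10),

$$\log Z=F(q^*)-F(q)-\langle\nabla F(q),q^*-q\rangle\le(1+\varepsilon)D(q^*,q)=(1+\varepsilon)\sum_\beta\log\cosh y_\beta.$$

For $0\le p\le1$ we have $1-p^{1+\varepsilon}\le(1+\varepsilon)(1-p)$. Also $1-1/\cosh y=\tanh y\tanh(y/2)\le\frac12y\tanh y$. Hence

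$$1-\frac1Z\le(1+\varepsilon)\sum_\beta\Big(1-\frac1{\cosh y_\beta}\Big)\le\frac{1+\varepsilon}2\,Y. \tag{14}$$

Next put $u_\beta=|g_\beta|/\eta$. The first inequality of Lemma 6.1 gives

$$\sum_\beta\log\cosh u_\beta\le\sum_\beta\log\cosh y_\beta\le Y<2,$$

so every $u_\beta<3$. Let $C_0$ be the supremum of $(e^{2u}-1-2u)/\log\cosh u$ over $0<u\le3$, which is finite. As $\eta<1$, comparing power series shows that the last sum in (13) is at most

$$\eta^2\sum_\beta\big(e^{2u_\beta}-1-2u_\beta\big)\le C_0\eta^2Y. \tag{15}$$

Substituting (14) and (15) into (13) proves the lemma with $C=\frac{15}2+1800\,C_0$. ∎

**Theorem 7.2** *Consider a flip-symmetric model with positive potentials of any order. If, with $C$ as above,*

$$\sum_{\alpha\supset\beta}\big(\omega_\alpha+C\omega_\alpha^2\big)<4\qquad\text{for all }\beta,$$

*then the trivial fixed point is the only one.*

**Proof** Letting $u\to0$ shows that $C_0\ge4$. Thus $C>3600$, and the hypothesis forces every $\omega_\alpha<1/30$. At a fixed point, $y_\beta$ does not depend on $\alpha$ and equals $\sum_{\alpha\supset\beta}g_{\alpha\beta}$. By Lemma 7.1,

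$$\sum_\beta m_\beta y_\beta=\sum_\alpha\sum_{\beta\subset\alpha}m_\beta g_{\alpha\beta}\le\sum_\beta m_\beta y_\beta\sum_{\alpha\supset\beta}\frac{\omega_\alpha+C\omega_\alpha^2}4.$$

Each $m_\beta y_\beta$ is non-negative and each inner sum on the right is below 1, so $y=0$. The node beliefs are therefore uniform, and they determine the messages. ∎

## 8 Limits to further improvement

### 8.1 Multiple fixed points

The limit for uniqueness is the classical transition of the Ising ferromagnet in the Bethe approximation.

**Proposition 8.1** *Let $d\ge3$ and $\omega>2\log\frac d{d-2}$. On any $d$-regular graph, the flip-symmetric pair potentials $\exp(\omega xx'/4)$, of strength $\omega$, give at least three fixed points.*

**Proof** When all messages are equal, the update is $g\mapsto\operatorname{artanh}\big(\tanh(\omega/4)\tanh((d-1)g)\big)$. This map is odd and bounded, and its slope at zero is $(d-1)\tanh(\omega/4)>1$. ∎

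As $d\to\infty$, the critical total strength $2d\log\frac d{d-2}$ tends to 4, while the sum of the squared strengths tends to 0. The constant 4 in Theorem 7.2 is therefore optimal, and the constant in Corollary 5.2(a) cannot be raised above 4.

### 8.2 Oscillation around a unique fixed point

Higher orders allow an obstruction to convergence at much smaller strength. For $X\in\{0,1\}^n$ with $|X|$ ones, and $z,\gamma>0$, define the *counting potential*

$$\Psi(X)=\frac{z^{|X|}}{(|X|!)^\gamma}. \tag{16}$$

**Lemma 8.2** *For all $n$ and $z$, the strength of (16) is less than $\gamma$.*

**Proof** Let $\psi_k$ be the value of $\psi$ at $|X|=k$. The increments $\delta_k=\psi_{k+1}-\psi_k=\log z-\gamma\log(k+1)$ are decreasing, so $\psi_{k'}-\psi_k\le(k'-k)\delta_k$ for all $k,k'\ge0$.

Suppose that $|\hat X|=k$, and that $X$ arises from $\hat X$ by switching $j$ nodes on and $l\le k$ nodes off. If $l=0$, then $W(X;\hat X)\le0$. Otherwise

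$$W(X;\hat X)=\psi_{k+j-l}-\psi_k-j\delta_k+l\delta_{k-1}\le l(\delta_{k-1}-\delta_k)\le\gamma k\log(1+1/k)<\gamma.\qquad∎$$

Call a factor graph *$(n,d)$-regular* if all orders equal $n$ and all degrees equal $d$. An example is the grid $\{1,\dots,n\}^d$ with one potential on each axis-parallel line.

**Theorem 8.3** *Let $d\ge3$ and $\gamma>\frac1{d-2}$. For every sufficiently large $n$ there is a $z>0$ with the following property. On every $(n,d)$-regular factor graph with potentials (16), undamped parallel belief propagation started from constant messages approaches a cycle of period two and does not converge. If also $\gamma\le\frac1d+\frac1{d-1}$, which is possible for every $d\ge4$, then the fixed point is unique.*

**Proof** Uniqueness follows from Lemma 8.2 and Corollary 5.2(b).

Throughout the iteration, all incoming messages have a common ratio $r=\exp[h(1)-h(0)]$. Put $\theta=nzr$. The outgoing messages then have ratio $zR_n(\theta)$, where

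$$R_n(\theta)=\frac{\sum_k\binom{n-1}k(\theta/n)^k\,((k+1)!)^{-\gamma}}{\sum_k\binom{n-1}k(\theta/n)^k\,(k!)^{-\gamma}}.$$

One step of belief propagation maps $\theta$ to $\Phi(\theta)=nz^dR_n(\theta)^{d-1}$, and the initial value is $\theta_0=nz$. The function $R_n$ is the mean of $(k+1)^{-\gamma}$ in an exponential family with statistic $k$ and parameter $\log\theta$. It is therefore strictly decreasing, with values in $[n^{-\gamma},1]$.

By dominated convergence, $R_n(\theta)\to R(\theta)=\zeta'(\theta)/\zeta(\theta)$ as $n\to\infty$, where $\zeta(\theta)=\sum_k\theta^k/(k!)^{1+\gamma}$. Let $k$ be random, with probabilities proportional to the terms of $\zeta(\theta)$. Then $Ek=\theta R(\theta)$, and shifting the index gives $Ek^{1+\gamma}=\theta$. Jensen's inequality yields

$$R(\theta)\le\theta^{-\gamma/(1+\gamma)}.$$

The assumption on $\gamma$ says that $(d-1)\gamma/(1+\gamma)>1$. Hence $\theta R(\theta)^{d-1}\to0$ as $\theta\to\infty$, and we can fix $b>1$ with $bR(b)^{d-1}<R(1)^{d-1}$.

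Take any $n>b$ large enough that the same inequality holds for $R_n$. By the mean value theorem, $\theta R_n(\theta)^{d-1}$ has a negative derivative at some $\theta_*\in(1,b)$. Choose $z$ so that $\Phi(\theta_*)=\theta_*$. Then

$$\Phi'(\theta_*)=(d-1)\,\frac{\theta_*R_n'(\theta_*)}{R_n(\theta_*)}<-1.$$

Furthermore $\theta_0\ne\theta_*$. Indeed, equality would imply both $z=\theta_*/n<1$ and $zR_n(\theta_*)=1$, contradicting $R_n\le1$.

Since $\Phi\circ\Phi$ is increasing and takes values in a compact subinterval of $(0,\infty)$, the even and the odd iterates each converge. A common limit would have to be $\theta_*$, the only fixed point of $\Phi$. But $\Phi$ is injective, so the orbit never equals $\theta_*$, and an orbit that never equals a repelling fixed point cannot converge to it. The two limits are therefore distinct. ∎

The total strength at a node in this example is below $d\gamma$, which can be made arbitrarily close to 1. Thus no constant larger than the 1 in Corollary 8.4 of Heskes (2004) guarantees convergence for all orders.

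### 8.3 Thresholds at a given degree

Consider models with positive potentials of arbitrary order, degrees at most $d$, and strengths at most $w$. Let $\omega_{\rm uniq}(d)$ be the supremum of the $w$ for which all such models have a unique fixed point. Define $\omega_{\rm sym}(d)$ in the same way for flip-symmetric models. Define $\omega_{\rm conv}(d)$ by requiring, for all models, that (2) converge from all initial messages.

**Corollary 8.4** *For $d\ge3$,*

$$\frac1{30d}\le\omega_{\rm conv}(d)\le\frac1{d-2},\qquad\frac1d+\frac1{d-1}\le\omega_{\rm uniq}(d)\le2\log\frac d{d-2}.$$

*In particular, $\omega_{\rm conv}(d)<\omega_{\rm uniq}(d)$ for every $d\ge4$. As $d\to\infty$,*

$$\omega_{\rm sym}(d)=\frac4d+O(d^{-2}).$$

**Proof** The lower bounds come from Theorem 6.2, Corollary 5.2(b), and Theorem 7.2 with $w=4/d-16C/d^2$. The upper bounds come from Theorem 8.3 and Proposition 8.1. ∎

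### 8.4 Comparison with other work

On an $(n,d)$-regular graph, averaging conditions 2 and 3 of (5) shows that they require $(n-1)(d-1)\sigma\le1$ when all potentials have the same strength. For $d=4$ and $n=10$ this allows $\omega$ up to about $0.038$. Corollary 5.2 allows $7/12\approx0.58$ for every $n$, and no bound valid for all orders can exceed $2\log2\approx1.39$.

The conditions of Mooij & Kappen (2007) and Watanabe & Fukumizu (2011) use a non-negative matrix indexed by messages, with one entry for each message that feeds into another. For Mooij and Kappen the entry is $\tanh$ of a quarter of a maximal log cross-ratio. For Watanabe and Fukumizu it is the supremum, over beliefs, of the maximal correlation between the two nodes involved. For pairwise potentials the first of these equals $\tanh(\omega/4)$. It follows that pairwise models converge to a unique fixed point for all $\omega<2\log\frac d{d-2}$, so the separation in Corollary 8.4 is due to higher orders.

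For the counting potential, fixing all but two nodes at zero leaves a cross-ratio of $2^\gamma$. On an $(n,d)$-regular graph, both spectral radii are therefore at least

$$(n-1)(d-1)\tanh\big(\tfrac14\gamma\log2\big),$$

which is unbounded in $n$ for every $\gamma>0$. Our conditions give uniqueness for $\gamma\le2/d$ and convergence for $\gamma\le1/(30d)$, for every $n$. These potentials are far from constant: the cross-ratio between two blocks of $k$ nodes is $\binom{2k}k^\gamma$. The earlier conditions can still be better for low orders, or for strong potentials on graphs close to a tree.

Non-convergence despite uniqueness has been reported for frustrated models, by Heskes (2004) and recently by Tindall, Sommers & Kappen (2026). The mechanism in Theorem 8.3 is the modulation instability of repulsive lattice gases (Rivoire, Biroli, Martin & Mézard 2004), and the limiting count distribution is that of Conway & Maxwell (1962). The new point is that the instability occurs at strengths where every model of the same degree has a unique fixed point.

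Several tools are borrowed. Duplicating the variables goes back at least to Ginibre (1970). Applying the Laplacian of the cube to even functions follows Latała & Oleszkiewicz (1994). Working with free energies of the node marginals alone follows Welling & Teh (2003) and Watanabe & Fukumizu (2011). Lemma 6.1 is a two-sided variant of the cocoercivity inequality for relatively smooth functions (Dragomir, Even & Hendrikx 2021).

An upper bound of the kind in Theorem 4.3 is known as spectral independence under all external fields. Anari, Jain, Koehler, Pham & Vuong (2023) derive it for binary nodes when the Hessian of the multilinear extension of $\psi$ has small operator norm at every vertex. That hypothesis does not cover (16), whose Hessian at $X=0$ has norm of order $\gamma n$.

## 9 Discussion

Heskes's strength was introduced to bound the correlation between two nodes, but it bounds the whole correlation matrix of a belief. This is why the order disappears from the conditions. The results have two further consequences.

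**Free energies versus contraction.** Contraction arguments, and uniqueness of the Gibbs measure on the computation tree (Tatikonda & Jordan 2002), prove that the parallel updates converge. By Theorem 8.3, no condition with that consequence can cover all models of Corollary 5.2. For higher-order potentials, the free-energy approach reaches models that these methods cannot.

**Pairs as the worst case.** Among flip-symmetric models of large degree, no potential of any order creates a second fixed point at lower strength than the Ising pair, to leading order in $1/d$.

Three questions remain open.

- Without symmetry, the best constant for uniqueness lies between 2 and 4. We expect it to be 4, but have not proved this. Our proof loses the factor 2 when it duplicates the belief.
- The best constant for convergence lies between $1/30$ and 1. We have not optimized the lower value, nor the large constant $C$ in Theorem 7.2.
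- Theorem 8.3 concerns undamped parallel updates. We do not know whether sufficient damping always restores convergence under the conditions of Theorem 5.1.
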